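# Non-uniform Instance Optimal Decoding and the Gaussian Degeneracy of a Model Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constants, how many Gaussian measurements are needed to decode a fixed signal near an arbitrary model set, robustly to modelling error and to every noise vector. Keriven and Gribonval gave a sufficient condition, a semi-uniform Lower Restricted Isometry Property (LRIP). Its cost is the largest squared Gaussian width of the directions seen from a point of the model. We show that the true cost is the *Gaussian degeneracy*: the smallest such squared width within a finite submodel, maximized over submodels. This can be arbitrarily smaller. It is attained through an ordered version of the LRIP, and no decoder does better. We also show that rotation-invariant linear operators gain at most a logarithmic factor, whereas non-linear operators bring the cost down to the doubling dimension. A family of tree models separates these quantities.

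## 1. Introduction

A basic task in compressive sensing is to read the number of measurements off the geometry of the signal model. Gaussian widths do this for convex programs, and they give sufficient conditions for general models. We are interested in the number of measurements needed by the best possible decoder, with no assumption on the model.

Let $\mathfrak S\subset\mathbb R^n$ be a non-empty *model set*, and write $|\cdot|$ for the Euclidean norm. One observes
$$y=\Psi(x^\star)+e,$$
where $x^\star$ is close to $\mathfrak S$, $e$ is noise, and $\Psi:\mathbb R^n\to\mathbb R^m$ is random. We call $\Psi$ *Gaussian* if it is a matrix with independent $\mathcal N(0,1/m)$ entries.

**Non-uniform decoding.** In the formulation of Keriven and Gribonval [1], the signal is fixed before $\Psi$ is drawn, and the noise is chosen afterwards. Their sufficient condition involves the inequality
$$|x-x'|\le\alpha\,|\Psi(x)-\Psi(x')|.\tag{1}$$
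The *uniform LRIP* asks that (1) hold for all $x,x'\in\mathfrak S$ at once. The *semi-uniform LRIP* of [1] asks that, for each fixed $x\in\mathfrak S$, with high probability (1) hold for all $x'\in\mathfrak S$. They combine it with the *Boundedness Property* (BP): for each fixed $x\in\mathbb R^n$ and $x'\in\mathfrak S$, with high probability $|\Psi(x)-\Psi(x')|\le\beta|x-x'|$. Together these make least squares over $\mathfrak S$ instance optimal.

**The question.** Which geometric quantity measures the cost of this kind of decoding? Our answer has an analogy in graph theory. If the width of the directions seen from $x$ plays the role of the degree of $x$, then the semi-uniform LRIP pays for the maximum degree. Decoding pays only for the degeneracy, which is the largest minimum degree of a subgraph. Most of the work lies in the lower bound.

**Outline of the paper.** Section 2 discusses earlier work. Section 3 states the characterization. Section 4 treats other operators and computes an example. Proofs are in the appendices. Throughout, $C,C_0,C_1,\dots$ are universal constants, and so are the constants hidden by $\lesssim$ and $\asymp$.

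## 2. Related Work

**Instance optimality.** The link between instance optimality and restricted isometries was developed in [2, 3]. In [1], uniform instance optimality is shown to be equivalent to the uniform LRIP, while only sufficiency is obtained in the non-uniform case. Recent guarantees for sparse signals under non-linear observations can be found in [4].

**Numbers of measurements.** Gordon's theorem [5] gives sufficient conditions in terms of Gaussian widths, and these are sharp for convex programs [6, 7]. For arbitrary decoders, the closest result we know is that of Jalal, Karmalkar, Dimakis and Price [8]. They consider a signal drawn from a prior, with Gaussian noise of a fixed level. Their upper and lower bounds use approximate covering numbers and differ by a logarithm of the signal-to-noise ratio.

Dimensions of the model govern lossless analog compression [9] and the preservation of a nearest neighbour [10]. Barański, Gutman and Śpiewak [11] obtain inverses that are pointwise Lipschitz up to a logarithm once $m$ exceeds the Assouad dimension. In our setting a single constant must work for all noise levels at once, and Section 4.3 shows that the doubling dimension does not then control $m$.

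**Borrowed ideas.** Ordering by repeated deletion is the classical degeneracy ordering of graphs [12]. Large random subsets that embed well appear in metric Ramsey theory [13]. The lower bound uses the doubling measures of Vol'berg and Konyagin [14, 15], a standard packing argument for porous sets, and an adaptation of Neeman's proof of multidimensional noise stability [16]. The non-linear construction uses Assouad's colouring of nets [17] and random ball partitions as in [18].

## 3. Equivalence between non-uniform IOP and small degeneracy

### 3.1 Definitions

A *projection function* is a map $P:\mathbb R^n\to\mathfrak S$ that fixes every point of $\mathfrak S$. The following is the Euclidean case of [1, Def. 3].

**Definition 1 (Non-uniform Instance Optimality Property (IOP)).** A decoder $\Delta$ has the non-uniform IOP with constants $A,B>0$, probability $1-\rho$ and error $\lambda\ge0$ if, for every $x^\star\in\mathbb R^n$, with probability at least $1-\rho$,
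$$\forall e\in\mathbb R^m,\qquad |x^\star-\Delta(\Psi,\Psi(x^\star)+e)|\le A|x^\star-P(x^\star)|+B|e|+\lambda.\tag{2}$$

We require no regularity of decoders: (2) must simply hold on a measurable event of the stated probability.

For a subset $T$ of the unit sphere, let $w(T)=\mathbb E\sup_{u\in T}\langle g,u\rangle$, where $g$ is a standard Gaussian vector, and let $w(\emptyset)=0$. The normalized secants of a set $F$ at $x$ are
$$\mathcal S(x,F)=\Big\{\tfrac{x'-x}{|x'-x|}\ :\ x'\in F,\ x'\ne x\Big\}.$$

**Definition 2 (Gaussian degeneracy).** For $\lambda\ge0$, let
$$D_\lambda(\mathfrak S)=\sup_F\ \min_{x\in F}\ w\big(\mathcal S(x,F)\big)^2,$$
where $F$ ranges over the non-empty finite subsets of $\mathfrak S$ whose pairwise distances exceed $\lambda$. We write $D=D_0$.

This should be compared with
$$L(\mathfrak S)=\sup_{x\in\mathfrak S}w\big(\mathcal S(x,\mathfrak S)\big)^2,\qquad U(\mathfrak S)=w\Big(\bigcup_{x\in\mathfrak S}\mathcal S(x,\mathfrak S)\Big)^2 .$$
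Clearly $D\le L\le U\le n$. With $\alpha=2$ and probability $1/2$, the semi-uniform LRIP costs $m\asymp1+L$ Gaussian measurements and the uniform LRIP costs $m\asymp1+U$. This follows from (G2) and Lemma 1 in Appendix A.

The gap between $D$ and $L$ can be as large as possible. Take $\mathfrak S=\{0\}\cup\{4^{-i}u_i:i\ge1\}$, with $(u_i)$ dense in the sphere. Looking from $0$ gives $L\asymp n$. In a finite submodel, look instead from the point $4^{-i}u_i$ of largest norm. The secant towards $4^{-j}u_j$ is within $2\cdot4^{i-j}$ of $-u_i$, and summing over $j>i$ gives $D\le1$.

**Definition 3 (Ordered LRIP).** The operator $\Psi$ has the ordered LRIP with constant $\alpha$ and probability $1-\rho$ if there is a deterministic total order $\prec$ on $\mathfrak S$ with the following property. For each $x\in\mathfrak S$, with probability at least $1-\rho$, (1) holds for all $x'\prec x$.

The associated decoder discards every model point that violates (1) with some predecessor. It then runs least squares on the closure of what remains.

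### 3.2 Main result

**Theorem 1 (Degeneracy is necessary and sufficient).** *Let $\Psi$ be Gaussian, $\mathfrak S\subset\mathbb R^n$ any model, $0<\rho<1$ and $\lambda\ge0$.*

*(i) Let $0<t<1$ and suppose that*
$$m\ge t^{-2}\Big(\sqrt{D_\lambda(\mathfrak S)}+1+\sqrt{2\log(2/\rho)}\Big)^2 .$$
*Then some decoder has the non-uniform IOP, for every projection function, with $A=\frac{3+t}{1-t}$, $B=\frac2{1-t}$, probability $1-\rho$ and error $A\lambda$. If $\lambda=0$, then $\Psi$ has the ordered LRIP with constant $(1-t)^{-1}$ and probability $1-\rho$.*

*(ii) If any decoder has the non-uniform IOP with constants $A,B$, probability $1-\rho$ and error $\lambda$, then*
$$D_{4\lambda}(\mathfrak S)\lesssim m\log(2+B)+\log\tfrac1{1-\rho}.$$
*If $\mathfrak S$ has diameter greater than $4\lambda$, then also $\log(1/\rho)\lesssim m\log(2+B)$.*

The proof is in Appendix B. In particular, take $A=7$, $B=4$, $\lambda=0$ and $\rho\le1/2$. For every model with at least two points, the least number of Gaussian measurements is
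$$m\asymp D(\mathfrak S)+\log(1/\rho).$$

Well below this threshold, the noise amplification $B$ is at least exponential in $D/m$. That rate cannot be improved in general. For $N\ge3$ orthonormal vectors, $D\asymp\log N$, and a union bound shows that least squares achieves $B\lesssim N^{1/m}$ with probability $1/2$.

The theorem also shows which part of the condition of [1] is necessary. Suppose that some decoder succeeds with $m$ Gaussian measurements, probability $1/2$ and no error. Then the ordered LRIP holds with $\alpha=2$, probability $1/2$ and $O(m\log(2+B))$ measurements.

Part (ii) rests on the following statement about random projections, proved in Appendix C.

**Theorem 2 (Random subsets satisfying the LRIP).** *Let $F\subset\mathbb R^n$ be finite and non-empty, $\Psi$ Gaussian, $\alpha\ge1$ and $0<p\le1$. Let $H\subset F$ be a random subset, depending on $\Psi$ in any way. Suppose that (1) holds for all $x,x'\in H$, and that $\mathbb P(x\in H)\ge p$ for every $x\in F$. Then*
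$$\min_{x\in F}w\big(\mathcal S(x,F)\big)^2\lesssim m\log(2\alpha)+\log(1/p).$$

A large width at $x$ makes some pair $(x,x')$ violate (1). This is not yet an obstruction, because $H$ may sacrifice $x'$, and the sacrificed point may change from one draw to the next. We show that a large width forces $H$ to miss whole balls near $x$, at exponentially many scales. For a doubling measure on $F$, the points of any subset that have so many holes around them carry little mass.

## 4. Beyond Gaussian operators

### 4.1 Linear case

Degeneracy remains an obstruction for linear operators that ignore the orientation of the model. The proof is in Appendix D.

**Proposition 1.** *Let $\Psi$ be a random $m\times n$ matrix such that $\Psi O$ has the law of $\Psi$ for every orthogonal $O$, and $\mathbb E|\Psi x|^2\le|x|^2$ for all $x$. If a decoder has the non-uniform IOP with constants $A,B$, probability $1/2$ and error $\lambda$, then $D_{4\lambda}(\mathfrak S)\lesssim m\log(2+Bm)$.*

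### 4.2 Non-linear case

The framework of [1] allows non-linear operators, and for these the answer changes. The *doubling dimension* $\kappa$ of $\mathfrak S$ is the least number such that every ball of $\mathfrak S$ is covered by at most $2^\kappa$ balls of half the radius. The next result is proved in Appendix E.

**Proposition 2.** *Let $\mathfrak S$ be bounded, with doubling dimension $\kappa$.*

*(i) For $0<\rho\le1/2$ there is a random map $\Psi:\mathbb R^n\to\mathbb R^m$ with $m\lesssim\kappa+\log(1/\rho)$ that has the uniform LRIP with $\alpha=52$ for every draw, and the BP with $\beta=5$ and probability $1-\rho$.*

*(ii) Suppose that a random map into $\mathbb R^m$ has the BP with constant $\beta$ and probability $3/4$, and that a decoder has the non-uniform IOP with constants $A,B$, probability $1/2$ and no error. Then $\kappa\lesssim m\log(2+B\beta)$.*

By [1, Thm. 2], least squares is non-uniformly instance optimal for the map in (i), with an arbitrarily small error if the minimum is not attained. It matters that the BP is required only pair by pair: a recent preprint [19] gives a doubling subset of Hilbert space with no bi-Lipschitz embedding in finite dimension.

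### 4.3 Illustration

Consider a finite rooted tree in which every internal vertex has two children. Attach orthonormal vectors $e_v$ to the internal vertices. Let $\mathfrak S$ be the hierarchical codebook containing, for each leaf, the vector
$$\sum_{v\text{ ancestor of the leaf}}\pm\,4^{-\mathrm{depth}(v)}e_v ,$$
where the sign records which child of $v$ leads to the leaf.

Let $N$ be the number of leaves and $h$ the height. The *reduced tree* of a set of leaves is the subtree they span, with one-child vertices suppressed. Let $s$ be the Strahler number, that is, the largest height of a complete binary reduced tree.

**Proposition 3.** *For this model,*
$$\kappa\le1,\qquad1+D\asymp\log(2+s),\qquad1+L\asymp\log(2+h),\qquad1+U\asymp\log(2+N).$$

The proof is in Appendix F. For a caterpillar tree, $s=1$ and $h=N-1$. A constant number of Gaussian measurements then suffices, although the semi-uniform LRIP needs order $\log N$. For a complete tree, $s=h=\log_2N$. Order $\log\log N$ Gaussian measurements are then necessary and sufficient, while a constant number of non-linear ones is enough.

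## 5. Conclusion

For every Euclidean model, Gaussian degeneracy gives the order of the number of Gaussian measurements needed for non-uniform instance optimality, and an ordered LRIP attains it. For non-linear operators designed for a bounded model, the doubling dimension takes its place.

The results are information-theoretic and hold up to constants. We do not know whether the factor $\log m$ in Proposition 1 is needed, or which structured models allow the decoder to be implemented efficiently.

## Appendix A. Gaussian tools

Balls $\mathcal B(x,r)$ are closed. Below, $T$ and $T_i$ are subsets of the unit sphere, and $\mathcal N(T,\varepsilon)$ is the covering number. We use Gaussian concentration and the following standard facts [5, 20].

**(G1) Unions.** By concentration, $w(T_1\cup\dots\cup T_M)\le\max_iw(T_i)+\sqrt{2\log M}$.

**(G2) Gordon's inequalities.** For Gaussian $\Psi$ and $s\ge0$, each of the following holds with probability at least $1-e^{-s^2/2}$:
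$$\inf_{u\in T}|\Psi u|\ge1-\frac{w(T)+1+s}{\sqrt m},\qquad\sup_{u\in T}|\Psi u|\le1+\frac{w(T)+s}{\sqrt m}.$$

**(G3) Sudakov's and Dudley's inequalities.**
$$\sup_{\varepsilon>0}\varepsilon\sqrt{\log\mathcal N(T,\varepsilon)}\lesssim w(T)\lesssim\int_0^1\sqrt{\log\mathcal N(T,\varepsilon)}\,d\varepsilon.$$

**(G4) Talagrand's comparison theorem** [20, §8.6]. Let $X$ and $Y$ be centred processes on a finite set, with $Y$ Gaussian. If $\|X_u-X_v\|_{\psi_2}\lesssim\|Y_u-Y_v\|_{L^2}$ for all $u,v$, then $\mathbb E\max X_u\lesssim\mathbb E\max Y_u$.

We also need a converse to the first inequality of (G2). When all inner products in $T$ are non-negative, it follows from Neeman's theorem [16]. We adapt his argument to arbitrary signs.

**Lemma 1.** *Let $T$ be finite, $\Psi$ Gaussian and $b\ge2$. If $w(T)\ge C_0\sqrt{m\log b}$, then with probability at least $1-b^{-m}$ some $u\in T$ has $|\Psi u|\le1/b$.*

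*Proof.* Let $\Phi$ be the standard normal distribution function. For a unit vector $u$, bounding each coordinate gives
$$\mathbb P(|\Psi u|\le1/b)\ge(2\Phi(1/b)-1)^m\ge b^{-3m}.\tag{3}$$
Define $\zeta$ by $\Phi(\zeta)=\mathbb P(|\Psi u|>1/b)$. Then $\zeta\le\sqrt{6m\log b}$.

Let $Y$ be the centred Gaussian process on $T$ with covariance $(1+\langle u,v\rangle^2)/2$. We claim that
$$\mathbb P\big(\forall u\in T,\ |\Psi u|>1/b\big)\le\mathbb P\big(\max_uY_u\le\zeta\big).\tag{4}$$

Neither side changes if we keep only one point of each antipodal pair. We may therefore assume that $|\langle u,v\rangle|<\mathbb EY_uY_v$ for $u\neq v$. For small $\varepsilon>0$, the matrix $\Sigma=(1-\varepsilon)\mathrm{Cov}(Y)+\varepsilon I$ is then positive definite, has unit diagonal, and satisfies $\Sigma_{uv}\ge|\langle u,v\rangle|$.

Let $\Gamma:\mathbb R^T\to[0,1]$ be the joint distribution function of $\mathcal N(0,\Sigma)$, and let $f$ be its density. Then $\partial_{uv}\Gamma\ge0$ for $u\ne v$. Integrate the identity $\sum_v\Sigma_{uv}\partial_vf(z)=-z_uf(z)$ over the half-lines $(-\infty,z_v]$, $v\ne u$. This gives
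$$\partial_{uu}\Gamma+z_u\partial_u\Gamma=-\sum_{v\ne u}\Sigma_{uv}\,\partial_{uv}\Gamma.\tag{5}$$

Let $G_t$ be an $m\times n$ matrix of independent Brownian motions, with $\Psi=G_1/\sqrt m$. For $t<1$ put
$$Z^u_t=\Phi^{-1}\big(\mathbb P(|\Psi u|>1/b\mid G_t)\big),$$
which is a smooth function of $(t,G_tu)$. Since $\Phi(Z_t^u)$ is a martingale, Itô's formula gives
$$dZ^u_t=\langle a^u_t,dG_t\,u\rangle+\tfrac12Z^u_t|a^u_t|^2dt$$
for some adapted $a_t^u\in\mathbb R^m$. By (5), the drift of $\Gamma(Z_t)$ is
$$\frac12\sum_{u\ne v}\partial_{uv}\Gamma(Z_t)\Big(\langle u,v\rangle\langle a^u_t,a^v_t\rangle-\Sigma_{uv}\frac{|a^u_t|^2+|a^v_t|^2}2\Big)\le0 .$$
So $\Gamma(Z_t)$ is a bounded supermartingale. On the event on the left of (4), every $Z^u_t$ tends to $+\infty$ as $t\to1$. By Fatou's lemma, that event has probability at most $\Gamma(\zeta,\dots,\zeta)$. Letting $\varepsilon\to0$ proves (4).

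Finally, the centred process $X_u=|\langle g,u\rangle|-\sqrt{2/\pi}$ satisfies
$$\|X_u-X_v\|_{\psi_2}\lesssim\min(|u-v|,|u+v|)\le\sqrt{2(1-\langle u,v\rangle^2)}=\sqrt2\,\|Y_u-Y_v\|_{L^2}.$$
By (G4), $w(T)\le1+C\,\mathbb E\max Y_u$. For $C_0$ large enough this gives $\mathbb E\max Y_u\ge\zeta+\sqrt{2m\log b}$. Concentration then bounds the right side of (4) by $b^{-m}$. ∎

## Appendix B. Proof of Theorem 1

**(i)** Let $\mathfrak N\subset\mathfrak S$ be a maximal subset with pairwise distances greater than $\lambda$. Every model point is within $\lambda$ of $\mathfrak N$, and $\mathfrak N=\mathfrak S$ if $\lambda=0$. We claim that $\mathfrak N$ has a total order such that
$$w\big(\mathcal S(x,\{x':x'\prec x\})\big)^2\le D_\lambda\qquad\text{for all }x\in\mathfrak N.\tag{6}$$

A finite subset $F$ can be ordered in this way: put last a point minimizing $w(\mathcal S(x,F))$, delete it, and repeat.

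In general, regard relations as points of the compact space $\{0,1\}^{\mathfrak N\times\mathfrak N}$. Impose the axioms of a total order. For each $x$ and each finite $F'$ with $w(\mathcal S(x,F'))^2>D_\lambda$, also require that not all of $F'$ precede $x$. These conditions are closed, and any finitely many of them can be met by the finite case. Hence all of them can be met. This gives (6), because the width of a set is the supremum of the widths of its finite subsets.

Let $\alpha=(1-t)^{-1}$, and let $H$ be the set of $x\in\mathfrak N$ for which (1) holds for all $x'\prec x$. By (6) and (G2), $\mathbb P(x\in H)\ge1-\rho/2$ for each $x\in\mathfrak N$. For $\lambda=0$ this is the ordered LRIP.

Of any two points of $H$, one precedes the other. So (1) holds on $H$, and hence on its closure $\overline H$. If $H\neq\emptyset$, it follows that $|\Psi x-y|$ attains its minimum on $\overline H$, and we let $\Delta(\Psi,y)$ be a minimizer. If $H=\emptyset$, the decoder returns $0$.

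Fix $x^\star$, and fix $x\in\mathfrak N$ within $\lambda$ of $P(x^\star)$. With probability at least $1-\rho$, we have both $x\in H$ and $|\Psi(x^\star-x)|\le(1+t)|x^\star-x|$. On this event, for every $e$, the output $\tilde x$ satisfies
$$|\tilde x-x|\le\alpha|\Psi\tilde x-\Psi x|\le2\alpha|y-\Psi x|\le2\alpha(1+t)|x^\star-x|+2\alpha|e|.$$
Therefore $|\tilde x-x^\star|\le A(|x^\star-P(x^\star)|+\lambda)+B|e|$.

**(ii)** Let $F\subset\mathfrak S$ be finite, with pairwise distances greater than $4\lambda$. For each $x\in F$, choose an event of probability at least $1-\rho$ on which (2) holds for $x^\star=x$. Let $H$ be the set of points whose event occurs.

For $x,x'\in H$ we argue as in [1]. Apply (2) to $x$ with noise $\Psi(x')-\Psi(x)$, and to $x'$ with zero noise. The decoder receives the same input in both cases, so
$$|x-x'|\le B|\Psi(x)-\Psi(x')|+2\lambda.\tag{7}$$
By the separation of $F$, (1) holds on $H$ with $\alpha=\max(1,2B)$. Theorem 2 with $p=1-\rho$ gives the first bound.

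For the second, take $F$ with two points. Both lie in $H$ with probability at least $1-2\rho$. Then (3) with $b=2\alpha$ gives $2\rho\ge(2\alpha)^{-3m}$. ∎

## Appendix C. Proof of Theorem 2

We choose large universal constants $C_1$, $C_2$ and $C_3\ge10$, in this order. Set
$$b=C_3\,\alpha\,p^{-1/m},\qquad k=m\log b,\qquad r_j=b^{-j}\ \ (j\in\mathbb Z),\qquad\tau_l=2^lC_2\sqrt k\ \ (l\ge1).$$
Then $b\ge10\alpha$ and $p\ge10e^{-k}$. It suffices to find $x\in F$ with $w(\mathcal S(x,F))<\tau_1$.

**Step 1: covering numbers.** Let $R\ge r>0$, and let $Q\subset F\cap\mathcal B(a,R)$ have pairwise distances greater than $r$. For each $x\in Q$, the probability that $x\in H$ and $|\Psi(x-a)|\le bR$ is at least $p-e^{-m(b-1)^2/2}\ge b^{-m}$.

The images of the points with these two properties are $r/\alpha$-separated and lie in a ball of radius $bR$ in $\mathbb R^m$. By volume, there are at most $(1+2\alpha bR/r)^m\le(b^2R/r)^m$ of them. Taking expectations gives $\#Q\le(b^3R/r)^m$. Choosing $Q$ maximal, we obtain:
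$$F\cap\mathcal B(a,R)\text{ is covered by at most }(b^3R/r)^m\text{ balls of radius }r\text{ centred in }F.\tag{8}$$

**Step 2: few points have many holes.** We use the Vol'berg–Konyagin theorem in the quantitative form of [15, §7]. It states that a finite metric space in which each ball is covered by $K\ge2$ balls of half the radius carries a probability measure $\mu$ with $\mu(\mathcal B(y,2r))\le K^C\mu(\mathcal B(y,r))$ for all $y$ and $r$.

Apply it to $F$ with the metric $|x-y|^{1/\log_2b}$. Doubling a radius in this metric multiplies the Euclidean radius by $b$, so (8) allows $K=e^{4k}$. In terms of Euclidean balls,
$$\mu(\mathcal B(y,br))\le e^{4Ck}\mu(\mathcal B(y,r))\qquad(y\in F,\ r>0).\tag{9}$$
The measure $\mu$ is deterministic.

Fix any $H_0\subset F$ and an integer $q\ge1$. Say that $x\in H_0$ has a *$q$-hole at scale $j$* if some $y\in F\cap\mathcal B(x,2r_j)$ has $\mathrm{dist}(y,H_0)>r_{j+q}$. Let $V_j$ be the set of such $x$, and put
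$$V_j'=\{z\in F:\ r_{j+q+1}<\mathrm{dist}(z,H_0)\le r_{j-1}\}.$$

Take a maximal subset of $V_j$ with pairwise distances greater than $6r_j$, and choose a witness $y$ for each of its points. The sets $F\cap\mathcal B(y,r_{j+q+1})$ are disjoint and contained in $V'_j$. The balls $\mathcal B(y,8r_j)\subset\mathcal B(y,r_{j-1})$ cover $V_j$. Applying (9) $q+2$ times gives $\mu(V_j)\le e^{4C(q+2)k}\mu(V'_j)$. Each point lies in at most $q+2$ of the sets $V_j'$, so
$$\sum_{j\in\mathbb Z}\mu(V_j)\le(q+2)\,e^{4C(q+2)k}.$$

Call $x\in H_0$ *porous in $H_0$* if, for some $q\ge1$, it has $q$-holes at $e^{C_1qk}$ or more scales. Apply Markov's inequality and sum over $q$. For $C_1$ large enough,
$$\mu\{x\in H_0:\ x\text{ is porous in }H_0\}\le e^{-k}\qquad\text{for every }H_0\subset F.\tag{10}$$

**Step 3: a minimal family of scales.** Fix $x\in F$ with $w(\mathcal S(x,F))\ge\tau_1$. In Steps 3 to 5 we show that, outside an event of probability at most $3e^{-k}$, if $x\in H$ then $x$ is porous in $H$.

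For $j\in\mathbb Z$, $l\ge1$ and $J\subset\mathbb Z$, define
$$F_j^l=F\cap\mathcal B(x,2r_j-r_{j+l}),\qquad T_j^l=\Big\{\tfrac{y-z}{|y-z|}:\ y,z\in F_j^l,\ |y-z|>r_{j+l}\Big\},\qquad T_J^l=\bigcup_{j\in J}T_j^l .$$
For $\varepsilon\le1$, moving $y$ and $z$ by at most $\varepsilon r_{j+l}/4$ moves such a secant by at most $\varepsilon$. So (8) shows that $T^l_j$ is covered by $(8b^{l+3}/\varepsilon)^{2m}$ balls of radius $\varepsilon$. By (G3), for $C_2$ large enough,
$$w(T_j^l)\le C\sqrt{lk}\le\tau_l/4.\tag{11}$$

The set $\mathcal S(x,F)$ is contained in finitely many of the sets $T_j^1$. We can therefore choose a finite $J\subset\mathbb Z$, minimal under inclusion, such that $w(T_J^l)\ge\tau_l$ for at least one $l$. Let $\ell$ be such a value of $l$. Removing one index from $J$ brings the width below $\tau_l$ for every $l$. Hence (11) and (G1) give
$$w(T_J^\ell)\ge\tau_\ell,\qquad w(T_J^l)\le\tau_l+2\quad\text{for all }l\ge1.\tag{12}$$
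Both $J$ and $\ell$ are deterministic.

Choose $C_3$ so that $6C_2\sqrt{\log b}\le\sqrt b$ whenever $b\ge C_3$. Apply (G2) to $T^l_J$ with $s=\tau_l$. Outside an event of probability at most $\sum_le^{-\tau_l^2/2}\le e^{-k}$,
$$|\Psi u|\le3\tau_l/\sqrt m\le b^{l/2}\qquad\text{for all }l\ge1\text{ and }u\in T_J^l.\tag{13}$$

**Step 4: collisions at many scales.** Split $J$ into groups as follows. Add indices one at a time to the current group $I$ until $w(T_I^\ell)>\tau_\ell/4$, then start a new group. Let $M$ be the number of completed groups.

By (11) and (G1), each group has width at most $\tau_\ell/4+2$, and so does the remainder. Using (12) and (G1) once more,
$$\tau_\ell\le\tau_\ell/4+2+\sqrt{2\log(M+1)}.$$
Thus $M+1\ge\exp(\tau_\ell^2/8)=\exp(4^\ell C_2^2k/8)$. Put $q=2\ell+3$. For $C_2$ large enough, whatever the value of $\ell$, we have $M/2\ge e^{C_1qk}$ and $\tau_\ell/4\ge C_0\sqrt k$.

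Call $j$ a *collision scale* if some $u\in T_j^\ell$ has $|\Psi u|\le1/b$. By Lemma 1, each completed group contains a collision scale with probability at least $1-e^{-k}$. Apply Markov's inequality to the number of groups that contain none. Outside an event of probability at most $2e^{-k}$,
$$J\text{ contains at least }M/2\ge e^{C_1qk}\text{ collision scales.}\tag{14}$$

**Step 5: collisions create holes.** Assume (13), (14) and $x\in H$. Let $j\in J$ be a collision scale. Then there are $y,z\in F_j^\ell$ with
$$d:=|y-z|>r_{j+\ell},\qquad|\Psi(y-z)|\le d/b.$$
Suppose that $y$ and $z$ are within $r_{j+q}$ of points $y'$ and $z'$ of $H$, respectively.

If $y'\ne y$, choose $l\ge q+1=2\ell+4$ with $r_{j+l}<|y-y'|\le r_{j+l-1}$. Since $r_{j+l-1}+r_{j+l}\le r_{j+\ell}$, both $y$ and $y'$ lie in $F_j^l$. By (13),
$$|\Psi(y-y')|\le b^{l/2}r_{j+l-1}=b^{1-l/2}r_j\le r_{j+\ell}/b\le d/b.$$
This bound is trivial if $y'=y$, and it holds in the same way for $z$ and $z'$.

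Hence $|\Psi(y'-z')|\le3d/b$, while $|y'-z'|\ge d-2r_{j+q}\ge d/2$. Since $b\ge10\alpha$, this contradicts (1) on $H$. So one of $y,z$ is farther than $r_{j+q}$ from $H$, which means that $x$ has a $q$-hole at scale $j$. By (14), $x$ is porous in $H$.

**Step 6: averaging.** Suppose that every $x\in F$ has $w(\mathcal S(x,F))\ge\tau_1$. Then, for every $x\in F$,
$$\mathbb P(x\in H\text{ and }x\text{ is porous in }H)\ge p-3e^{-k}\ge7e^{-k}.$$
By (10), the integral of the left side against $\mu$ is at most $e^{-k}$. This is a contradiction. ∎

## Appendix D. Proof of Proposition 1

Since $D_{4\lambda}\le n$, we may assume $n\ge64m$. Write $\Psi=MQ$, where $M$ is $m\times m$ and $Q$ has orthonormal rows. Multiplying on the right by an independent uniform orthogonal matrix does not change the law of $\Psi$. So we may assume that $Q$ is uniformly distributed and independent of $M$.

By the polar decomposition of a Gaussian matrix, there is an $m\times m$ random matrix $R$, independent of $(M,Q)$, such that $G=RQ$ has independent standard Gaussian entries.

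We have $\mathbb E\|M\|_F^2\le n$, so $\|M\|\le3\sqrt n$ with probability at least $8/9$. The standard bound on the least singular value [20, §7.3] gives
$$\sigma_{\min}(R)\ge\sqrt n-\sqrt m-3\ge\sqrt n/2$$
with probability at least $1-e^{-9/2}$. Thus, on an event of probability at least $3/4$, $|\Psi v|\le6|Gv|$ for all $v$.

Define $F$ and $H$ as in Appendix B(ii), and replace $H$ by $\emptyset$ outside this event. Theorem 2 applies to $G/\sqrt m$ with $p=1/4$ and $\alpha=\max(1,12B\sqrt m)$, and gives the result. ∎

## Appendix E. Proof of Proposition 2

**(i) Construction.** Rescale so that $\mathfrak S$ has diameter at most $1$, and replace $\kappa$ by $\max(\kappa,1)$. Let $\Psi_0$ be Gaussian with $m_0$ rows, where $m_0$ is a large constant multiple of $\kappa+\log(1/\rho)$.

For $j\ge1$, let $r_j=10^{-j}$, and let $N_j$ be a maximal $r_j$-separated subset of $\mathfrak S$, ordered arbitrarily. A ball of radius $44r_j$ contains at most $K=e^{C\kappa}$ points of $N_j$. Colour $N_j$ greedily with at most $K$ colours, so that distinct points within $44r_j$ have different colours. Since $m_0$ is large, the colours can be taken to be unit vectors of $\mathbb R^{m_0}$ at mutual distance at least $1$.

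*Flag* $a\in N_j$ if there are $x,x'\in\mathfrak S$ with
$$|x-a|\le2r_j,\qquad4r_j<|x-x'|\le40r_j,\qquad|\Psi_0(x-x')|<|x-x'|/2 .$$
The secants of the pairs satisfying the first two conditions have covering numbers at most $(C/\varepsilon)^{2\kappa}$. By (G3) and (G2), $a$ is flagged with probability at most $e^{-m_0/32}$.

Independently, draw $R_j$ uniformly in $[r_j,2r_j]$. Let $\pi_j(x)$ be the first point of $N_j$ within $R_j$ of $x$, if there is one. There always is one when $x\in\mathfrak S$. Let $z_j(x)$ be the colour of $\pi_j(x)$ if this point exists and is flagged, and $0$ otherwise. Define
$$\Psi(x)=\Big(\Psi_0x,\ \sum_{j\ge1}r_jz_j(x)\Big)\in\mathbb R^{2m_0}.$$

**LRIP.** Let $x\ne x'$ be in $\mathfrak S$, and choose $j$ with $4r_j<|x-x'|\le40r_j$. We may assume $|\Psi_0(x-x')|<|x-x'|/2$, so that $\pi_j(x)$ is flagged. The point $\pi_j(x')$ is different from $\pi_j(x)$ and within $44r_j$ of it. Hence $z_j(x)\ne z_j(x')$. If $i\le j$ is the first index with $z_i(x)\ne z_i(x')$, then
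$$|\Psi(x)-\Psi(x')|\ge r_i(1-2/9)\ge|x-x'|/52 .$$

**BP.** Fix $x,x'\in\mathbb R^n$ at distance $d>0$. The scales with $r_j\le d$ contribute at most $3d$.

If $r_j>d$, only points of $N_j\cap\mathcal B(x,3r_j)$ matter. For $z_j(x)\ne z_j(x')$ to occur, one of these points must be flagged, and $R_j$ must lie between $|x-a|$ and $|x'-a|$ for one such point $a$. These two events are independent, so the probability is at most $Ke^{-m_0/32}\cdot Kd/r_j$. The sum over these scales is at most $2K^2e^{-m_0/32}\le\rho/2$.

Finally, $|\Psi_0(x-x')|\le2d$ with probability at least $1-\rho/2$. This proves the BP with $\beta=5$.

**(ii)** Let $a\in\mathfrak S$, and let $Q\subset\mathfrak S\cap\mathcal B(a,r)$ have pairwise distances greater than $r/2$. With probability at least $1/4$, a given $x\in Q$ satisfies both (2) and $|\Psi(x)-\Psi(a)|\le\beta r$. By (7), the images of such points are $r/(2B)$-separated. Comparing volumes and taking expectations gives $\#Q\le4(1+4B\beta)^m$. A maximal $Q$ provides the required covering. ∎

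## Appendix F. Proof of Proposition 3

Suppose that the last common ancestor $v$ of two leaves has depth $j$. Their difference is $4^{-j}(\pm2e_v+\xi)$, with $\xi\perp e_v$ and $|\xi|^2\le2/15$. Their distance therefore lies between $2\cdot4^{-j}$ and $2.04\cdot4^{-j}$. Splitting a ball according to the two children of the last common ancestor of its leaves shows that $\kappa\le1$.

The normalized secant $u$ of such a pair is within $0.19$ of $\pm e_v$. Secants with different last common ancestors are thus more than $1$ apart. Moreover,
$$|\langle g,u\rangle|\le|\langle g,e_v\rangle|+\sum_{i\ge1}4^{-i}\max_{v'}|\langle g,e_{v'}\rangle|,$$
where $v'$ ranges over the at most $2^i$ internal vertices $i$ levels below $v$. So the secants belonging to a single $v$ have bounded width. By (G1) and (G3), any set $T$ of secants with exactly $q$ distinct last common ancestors satisfies
$$1+w(T)^2\asymp\log(2+q).$$

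For the set of all secants, $q=N-1$. For $\mathcal S(x,\mathfrak S)$, $q$ is the depth of $x$. For $\mathcal S(x,F)$, $q$ is the depth of $x$ in the reduced tree of $F$. If all leaves of that tree have depth at least $q$, then some subset of $F$ has a complete reduced tree of height $q$. Hence the maximum over $F$ of the minimum depth is $s$. ∎
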